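# The Factor of Two in Rolling Conformal Prediction under Elliptical and Log-Concave Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolling conformal prediction (rolling-CP) calibrates a sequentially trained model without splitting the data. At target level $1-\alpha$ its worst-case coverage is $1-2\alpha$, and the known improvements require training to stabilize. We show that the geometry of the data can replace stability.

Suppose the data are i.i.d. and each score is a monotone function of a learned linear combination of fixed features, as with signed residuals or binary margins. For **every** training algorithm, in every dimension, the miscoverage of rolling-CP is then at most $\alpha$ for elliptical features (when $\alpha<1/2$), and at most $\alpha+O(\alpha^2)$ for log-concave features. Both bounds hold up to a sampling error of order $\sqrt{\log n/n}$, and the order $\alpha^2$ cannot be improved.

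These results follow from a general theorem on dependent p-values. A weighted average of one-sided p-values with an elliptical copula is valid at every level below $1/2$, with no correction. For jointly log-concave test statistics, the classical factor $2$ improves to $1+O(\alpha)$. We also treat absolute residuals on centered Gaussian data, and sufficiently accurate nonlinear predictors under unimodal noise.

## 1 Introduction

Many training procedures never settle on one model. Stochastic gradient descent (SGD) with a constant step size keeps fluctuating, and a deployed pipeline may be restarted or retuned at any time. Rolling-CP (Cheng, Liang and Barber, 2026) is designed for this setting. It scores each observation with the current model and then trains on it. For exchangeable data and arbitrary training, its prediction set satisfies
$$\mathbb P(Z_{n+1}\in\mathcal C_n)\ge 1-2\alpha. \tag{1}$$

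Cheng et al. prove that the factor of two is attained by suitably chosen scores. They also show that it approximately disappears when later checkpoints rank the data in nearly the same way. In their experiments, coverage is close to $1-\alpha$. The same gap between theory and practice is familiar from other methods that combine several fitted models, where it persists even when the fits are unstable (Barber et al., 2021; Bhattacharyya, Zhang and Barber, 2026).

This suggests a question: *are there broad classes of data on which no training algorithm, however unstable, can incur the factor of two?* We show that there are, when the fitted models are linear.

### 1.1 Setting and background

Let $Z_1,Z_2,\ldots$ be i.i.d. from a distribution $P$ on $\mathcal Z$, with $Z_i=(X_i,Y_i)$. The score $s_i:\mathcal Z\to\mathbb R$ may depend measurably on $Z_{<i}=(Z_1,\ldots,Z_{i-1})$. We condition throughout on any internal randomness of the algorithm.

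**Background: rolling conformal prediction.** The rolling-CP set is
$$\mathcal C_n=\{z:\widehat p_n(z)>\alpha\},\qquad 
\widehat p_n(z)=\frac{1+\sum_{i=1}^n\mathbf 1\{s_i(Z_i)\ge s_i(z)\}}{n+1}. \tag{2}$$

**Background: two classes of distributions.** We call a random vector *elliptical* if it has the law of $\mu+AW$, where $W$ is rotation invariant in some $\mathbb R^r$ with $r\ge3$, and $\mathbb P(W=0)=0$. This includes Gaussian and multivariate $t$ vectors of every dimension.

A random vector is *log-concave* if it has a log-concave density on the affine hull of its support. This nonparametric class includes uniform laws on convex bodies and many skewed laws. It is closed under independent sums, and in one dimension its survival functions and their tail integrals are log-concave (Prékopa, 1973). Both classes are closed under linear maps.

### 1.2 The population p-value of a training trajectory

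The $i$-th comparison in (2) has conditional mean $u_i(z)=P\{z':s_i(z')\ge s_i(z)\}$. We will see that $\widehat p_n$ tracks
$$\bar p_n(z)=\frac1n\sum_{i=1}^n u_i(z). \tag{3}$$
Given the training data, $\bar p_n(Z_{n+1})$ is an average of $n$ valid p-values. Whether coverage is lost depends on their joint law. The following assumption lets the data distribution control that law.

**Assumption 1 (Linear scores).** There is a fixed map $\phi:\mathcal Z\to\mathbb R^d$, with $\phi(Z)$ not supported on a hyperplane, such that
$$s_i(z)=g_i(\langle\theta_i,\phi(z)\rangle).$$
The vector $\theta_i\ne0$ and the nondecreasing function $g_i$ may depend arbitrarily on $Z_{<i}$.

The assumption restricts only the form of each fitted model. The sequence $(\theta_i)$ may oscillate, diverge, or be chosen by an adversary who knows $P$.

**Organization and preview of main results.** After giving examples and reviewing earlier work, we prove in Section 2 finite-sample versions of the following bounds under Assumption 1:
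$$\limsup_{n\to\infty}\mathbb P(Z_{n+1}\notin\mathcal C_n)\le
\begin{cases}
\alpha,&\phi(Z)\text{ elliptical},\ \alpha<1/2,\\
\alpha+12\alpha^2,&\phi(Z)\text{ log-concave},\ \alpha<0.026.
\end{cases}$$
Section 3 considers other scores, and Section 4 discusses what remains open. Some proofs, and an application to cross-conformal prediction, are in the Appendix.

### 1.3 Examples of sequential training settings

**Example 1 (Regression with signed residuals).** Let $f_i$ be any affine predictor fitted to $Z_{<i}$, for instance by SGD, the Lasso or minimum-norm interpolation. The scores $y-f_i(x)$ and $f_i(x)-y$ both satisfy Assumption 1 with $\phi(z)=(x,y)$. Intersecting their rolling-CP sets, each at level $\alpha/2$, gives an equal-tailed prediction interval. The vector $(X,Y)$ is log-concave in any linear model with log-concave features and independent log-concave noise.

**Example 2 (Binary classification).** For $y\in\{-1,1\}$, the cross-entropy and hinge losses of a linear classifier without intercept satisfy Assumption 1 with $\phi(z)=yx$. If $X\mid Y\sim\mathcal N(Y\mu,\Sigma)$, then $YX$ is Gaussian. If $X$ has an even log-concave density $f$ and $Y$ follows a logistic model, then $YX$ has the log-concave density $2f(w)/(1+e^{-\langle\theta^\star,w\rangle})$.

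### 1.4 Related work

Twice an average of p-values is valid under arbitrary dependence, and the constant is optimal (Rüschendorf, 1982; Meng, 1994; Vovk and Wang, 2020). It remains essentially optimal for exchangeable p-values (Choi and Kim, 2023). Wang (2024) isolates the underlying convex-order property, which Cheng et al. (2026) use to prove (1). A similar property has since been established for the jackknife+ (arXiv:2612.13491).

For independent p-values, no correction is needed below level $1/2$ (Proschan, 1965). Linusson et al. (2017) discuss the conservative behavior of averaged conformal p-values at small levels. We are not aware of an earlier result covering arbitrary elliptical or log-concave dependence.

The closest mathematical results concern sums of the statistics themselves. Upper quantiles of linear functionals are subadditive for elliptical laws (Embrechts, McNeil and Straumann, 2002) and for centrally symmetric log-concave laws (Meyer and Reisner, 1991; Bobkov, 2010). Those results bound the mass of a half-space. Our rejection region need not even be convex, and our log-concave theorem assumes no symmetry.

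The idea that log-concavity limits the pathologies of voting goes back to Caplin and Nalebuff (1991). Our proofs use spherical isoperimetry, a convex body introduced by Ball (1988), and Dupin's classical observation that a hyperplane cutting off a fixed mass pivots about the centroid of its section.

## 2 Main results

### 2.1 Marginal coverage guarantee

For $n\ge2$, write
$$\alpha_n=\alpha+\sqrt{\frac{2\alpha\log n}{n}}+\frac{2\log n}{n}.$$

**Theorem 1 (Marginal coverage without stability).** *Let the data be i.i.d. and suppose Assumption 1 holds.*

*(a) If $\phi(Z)$ is elliptical and $\alpha_n<1/2$, then*
$$\mathbb P(Z_{n+1}\in\mathcal C_n)\ge1-\alpha_n-1/n.$$

*(b) If $\phi(Z)$ is log-concave and $\alpha_n<0.026$, then*
$$\mathbb P(Z_{n+1}\in\mathcal C_n)\ge1-\alpha_n-12\alpha_n^2-1/n.$$
*With $40$ in place of $12$, this holds at every level.*

Neither bound depends on the dimension or on the algorithm. Consider the nominal 95% interval of Example 1, for which (1) guarantees 90% coverage. As $n\to\infty$, Theorem 1 guarantees 95% for elliptical data and 93.5% for log-concave data. The method is unchanged, so (1) still applies if the shape assumption fails.

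The quadratic term is necessary, and so is some condition on the data.

**Proposition 1 (Tightness).** *Fix $\alpha\in(0,1/2)$. There are i.i.d. data and scores satisfying Assumption 1 for each of the following statements.*

*(a) The vector $\phi(Z)$ is log-concave and $\liminf_n\mathbb P(Z_{n+1}\notin\mathcal C_n)\ge\alpha+\alpha^2/50$.*

*(b) For any prescribed $\pi\in(0,2\alpha)$, with no shape restriction, $\liminf_n\mathbb P(Z_{n+1}\notin\mathcal C_n)\ge\pi$.*

### 2.2 Proof of Theorem 1 via averaging of p-values

The core of the argument is a statement that makes no reference to training.

**Theorem 2 (Averaging dependent p-values).** *Let $S\in\mathbb R^k$ have no almost surely constant coordinate. Let $F_i$ be the distribution function of $S_i$, and put*
$$U_i=F_i(S_i),\qquad \bar U=\sum_{i=1}^k\lambda_iU_i,$$
*for fixed weights $\lambda_i\ge0$ summing to one.*

*(a) If $S$ is elliptical, then $\mathbb P(\bar U\le a)\le a$ for $0<a<1/2$.*

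*(b) If $S$ is log-concave, then $\mathbb P(\bar U\le a)\le a+12a^2$ for $0<a<0.026$.*

The classical bound $2a$ is at most $a+40a^2$ when $a\ge1/40$. Hence (b) gives the bound $a+40a^2$ at every level. The range in (a) cannot include $1/2$, since $S_2=-S_1$ with equal weights gives $\bar U\equiv1/2$.

We begin with the elliptical case. The idea is that the rejection region must lie far from its own reflection.

**Proof of Theorem 2(a).** We can write $U_i=G(\langle v_i,W\rangle)$, where the $v_i$ are unit vectors and $G$ is the distribution function of $W_1$. A coordinate of a uniform point on the unit sphere of $\mathbb R^r$ has density proportional to $(1-x^2)^{(r-3)/2}$. Since $r\ge3$, it follows that $G$ has a symmetric unimodal density. Let $q>0$ be the unique solution of $G(-q)=a$, and define the closed set
$$\mathcal A=\Big\{w:\sum_i\lambda_iG(\langle v_i,w\rangle)\le a\Big\}.$$

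Take $w,w'\in\mathcal A$. For some $i$, the numbers $x=\langle v_i,w\rangle$ and $x'=\langle v_i,w'\rangle$ satisfy $G(x)+G(x')\le2a$. By symmetry, the interval $[x,-x']$ has $G$-mass at least $1-2a>0$. By unimodality, no interval of that mass is shorter than $[-q,q]$. Therefore
$$\|w+w'\|\ge-(x+x')\ge2q. \tag{4}$$

Now condition on $\|W\|=\rho$, and let $\mathcal A_\rho$ be the part of $\mathcal A$ on this sphere. If $\rho<q$, then (4) with $w=w'$ shows that $\mathcal A_\rho$ is empty.

Otherwise put $\varphi=\arcsin(q/\rho)$. By (4), the sets $\mathcal A_\rho$ and $-\mathcal A_\rho$ are at angular distance at least $2\varphi$. Their open $\varphi$-neighborhoods are disjoint and congruent, so each has normalized measure at most $1/2$.

Lévy's isoperimetric inequality says that caps have the smallest neighborhoods among sets of a given measure (Ledoux, 2001). Thus $\mathcal A_\rho$ has measure at most that of a cap of angular radius $\pi/2-\varphi$. One such cap is $\{w_1\le-q\}$. Averaging over $\rho$ gives $\mathbb P(W\in\mathcal A)\le G(-q)=a$. ∎

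No exact isoperimetric inequality of this kind is available for general log-concave laws. We instead examine the rejection region one hyperplane at a time.

Regard $U_i$ as a function on $\mathbb R^k$, and let $H_i=-\log(1-U_i)$. The function $H_i$ is convex, because $1-F_i$ is log-concave. The next lemma says that the centroid of a section is not extreme in any direction.

**Lemma 1 (Sections).** *Let $S$ have a positive log-concave Schwartz density on $\mathbb R^k$, $k\ge2$. Let $\Pi$ be a hyperplane whose two sides have masses $b$ and $1-b$. Let $\sigma$ be the conditional law on $\Pi$, with mean $m$. For each $i$ there is an affine function $\zeta_i$ with $\zeta_i(m)=1$ such that*
$$H_i\ge b(1-b)\zeta_i\ \text{ on }\Pi,\qquad 
\int(\zeta_i-u)_+\,d\sigma\le e^{-u/2}\ \text{ for all }u\ge2.$$

**Proof of Theorem 2(b).** The case $k=1$ is trivial, so let $k\ge2$.

*Step 0: smoothing.* Adding independent $\mathcal N(0,\eta^2I)$ noise to $S$ gives a positive log-concave Schwartz density. As $\eta\to0$, the marginal distribution functions converge uniformly, so the averaged p-value converges almost surely. By Fatou's lemma and continuity of the bound in $a$, it suffices to bound $\mathbb P(\bar U<a)$ for such a density.

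The set $\{\bar U<a\}$ is open. It is therefore enough to show that
$$\mathbb E\chi(S)\le a+12a^2$$
for every smooth, compactly supported $\chi$ with $0\le\chi\le\mathbf 1\{\bar U<a\}$.

*Step 1: a sweep by optimal half-spaces.* For $\theta\ne0$, let $q(\theta,b)$ be the $b$-quantile of $\langle\theta,S\rangle$. Define
$$J(\theta,b)=\mathbb E\big[\chi(S)\mathbf 1\{\langle\theta,S\rangle\le q(\theta,b)\}\big],
\qquad \Psi(b)=\max_{\theta\ne0}J(\theta,b).$$
The maximum is attained, since $J$ is continuous and unchanged by positive rescaling of $\theta$.

For a Schwartz function $h$, the integral of $h$ over $\{\langle\theta,z\rangle\le q\}$ has derivative $\|\theta\|^{-1}\int_\Pi h$ in $q$ and gradient $-\|\theta\|^{-1}\int_\Pi zh$ in $\theta$. Here $\Pi$ is the boundary hyperplane. Let $\sigma$ and $m$ be its conditional law and mean, and let $f_\theta$ be the density of $\langle\theta,S\rangle$. Implicit differentiation gives $\nabla_\theta q=m$ and $\partial_bq=1/f_\theta(q)$. Consequently
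$$\partial_bJ=\int\chi\,d\sigma,\qquad 
\nabla_\theta J=-f_\theta(q)\int(z-m)\chi(z)\,d\sigma(z).$$

In particular, $\Psi$ is nondecreasing and 1-Lipschitz, with $\Psi(0+)=0$. Fix a point $b$ where $\Psi$ is differentiable, and a maximizer $\theta$ at that point. The function $\Psi-J(\theta,\cdot)$ is minimized at $b$, so
$$\kappa:=\Psi'(b)=\int\chi\,d\sigma.$$
Also $\nabla_\theta J=0$. The functions of Lemma 1 therefore satisfy
$$\int\zeta_i\chi\,d\sigma=\kappa\qquad\text{for every }i. \tag{5}$$

*Step 2: deep sections contain little of the rejection region.* For $4\le w\le1/(2a)$, let
$$t=t(w)=\frac{2a}{1+\sqrt{1-2aw}}\in[a,2a],$$
so that $t-wt^2/2=a$. We claim that
$$b(1-b)\ge t(w)\quad\Longrightarrow\quad
\Psi'(b)\le\bar\kappa(w):=\tfrac12(w+2)e^{1-w/2}. \tag{6}$$

Put $u=w-2$. Lemma 1 and $H_i\ge0$ give $H_i\ge t(\zeta_i)_+$ on $\Pi$. We use the inequalities $1-e^{-x}\ge x-x^2/2$ for $x\ge0$ and $\zeta_+^2\le u\zeta_++\zeta(\zeta-u)_+$. Since $t-ut^2/2=a+t^2>0$, they yield
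$$U_i\ge(a+t^2)\zeta_i-\tfrac12t^2\zeta_i(\zeta_i-u)_+\quad\text{on }\Pi. \tag{7}$$
The tail bound in Lemma 1 gives
$$\int\zeta_i(\zeta_i-u)_+\,d\sigma
\le ue^{-u/2}+2\int_u^\infty e^{-v/2}\,dv=(u+4)e^{-u/2}.$$
Multiply (7) by $\lambda_i\chi$, sum over $i$, and integrate. Using (5) and $\bar U\chi\le a\chi$, we obtain
$$a\kappa\ge(a+t^2)\kappa-\tfrac12t^2(u+4)e^{-u/2}.$$
This proves (6).

*Step 3: integrating the sweep.* The power series of $2/(1+\sqrt{1-x})$ starts with $1+x/4$ and has nonnegative coefficients summing to $2$. It is thus at most $1+x/4+3x^2/4$ on $[0,1]$. As $a<0.026$, this gives
$$t(w)\le a+a^2(0.5w+0.078w^2).$$

The smaller root of $b(1-b)=t$ is at most $a+1.1a^2$ when $t=a$. Its derivative in $t$ is $(1-4t)^{-1/2}$, which is at most $1.124$ for $t\le2a$. The root at $t(w)$ is therefore at most $a+a^2g(w)$, where
$$g(w)=1.1+0.57w+0.09w^2.$$

Use $\Psi'\le1$ up to $b=a+a^2g(4)$. Then apply (6) along $b=a+a^2g(w)$, and use $w=1/(2a)$ for the remaining $b\le1-1/e$. This gives
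$$\Psi(1-1/e)\le a+a^2\Big[g(4)+\int_4^\infty g'(w)\bar\kappa(w)\,dw\Big]
+(1-1/e)\,\bar\kappa\Big(\frac1{2a}\Big).$$
We have $\int_4^\infty\bar\kappa(w)\,dw=8/e$ and $\int_4^\infty w\bar\kappa(w)\,dw=52/e$. So the bracket equals $4.82+13.92/e<10$. The last term divided by $a^2$ is increasing on $(0,0.026]$ and is less than $1.9$ at the endpoint. Hence
$$\Psi(1-1/e)\le a+11.9a^2. \tag{8}$$

*Step 4: the remaining half-space.* Grünbaum's inequality for log-concave laws says that every half-space containing $\mathbb ES$ has mass at least $1/e$ (Caplin and Nalebuff, 1991). The convex function $V=\sum_i\lambda_iH_i$ therefore satisfies
$$V(\mathbb ES)\ge-\log(1-1/e)>0.45.$$
By convexity, $V>0.45$ on some half-space whose boundary passes through $\mathbb ES$. The complementary half-space has mass at most $1-1/e$. Thus
$$\mathbb E\chi(S)\le\Psi(1-1/e)+\mathbb P(V>0.45,\ \bar U<a).$$

Let $T=0.45/a-2$. From $U_i\ge H_i/(1+H_i)$ we get $H_i\le(1+T)U_i+(H_i-T)_+$. On the event above, it follows that $\sum_i\lambda_i(H_i-T)_+\ge a$. Each $H_i(S)$ is standard exponential, so Markov's inequality bounds the probability by
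$$e^{2-0.45/a}/a\le0.1a^2\qquad(a<0.026).$$
Together with (8), this completes the proof. ∎

To return to rolling-CP we need one more lemma, which holds for arbitrary scores.

**Lemma 2 (Sampling error).** *For $\Lambda>0$ and $a=\alpha+\sqrt{2\alpha\Lambda/n}+2\Lambda/n$,*
$$\mathbb P\big(Z_{n+1}\notin\mathcal C_n,\ \bar p_n(Z_{n+1})>a\big)\le e^{-\Lambda}.$$

**Proof of Theorem 1.** Condition on $Z_1,\ldots,Z_n$. The variables $S_i=-\langle\theta_i,\phi(Z_{n+1})\rangle$ are nonconstant and form a linear image of $\phi(Z_{n+1})$. Since $g_i$ is nondecreasing, $u_i(Z_{n+1})\ge F_i(S_i)$. Theorem 2 therefore gives
$$\mathbb P\big(\bar p_n(Z_{n+1})\le a\mid Z_{<n+1}\big)\le\psi(a), \tag{9}$$
where $\psi(a)$ is the applicable bound $a$, $a+12a^2$ or $a+40a^2$. By Lemma 2 with $\Lambda=\log n$, the miscoverage is at most $\psi(\alpha_n)+1/n$. ∎

### 2.3 Conditional and uniform coverage

Inequality (9) holds for every realized trajectory, so it also controls training-conditional coverage. From now on, set $\psi(a)=1$ at levels where no bound has been given.

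**Theorem 3 (Time-uniform conditional coverage).** *Under Assumption 1, with i.i.d. data and elliptical or log-concave $\phi(Z)$, let $\delta\in(0,1)$ and $\Lambda_n=\log((n+1)^3/\delta)$. With probability at least $1-\delta$, for all $n\ge1$,*
$$\mathbb P(Z_{n+1}\notin\mathcal C_n\mid Z_{<n+1})
\le\psi\Big(\alpha+\sqrt{\frac{2\alpha\Lambda_n}{n}}+\frac{2\Lambda_n}{n}\Big)+\frac1{n+1}.$$

## 3 Coverage guarantees for other scores

The proofs of Theorems 1 and 3 use the assumptions on the scores only through (9). We now give two further settings where (9) holds with $\psi(a)=a$. In each, coverage is at least $1-\alpha_n-1/n$ whenever $\alpha_n$ lies in the stated range of levels.

### 3.1 Absolute residuals on Gaussian data

**Proposition 2 (Two-sided scores).** *Replace the scores in Assumption 1 by $s_i(z)=g_i(|\langle\theta_i,\phi(z)\rangle|)$.*

*(a) If $\phi(Z)$ is centered Gaussian, then (9) holds with $\psi(a)=a$ for $0<a\le0.215$.*

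*(b) For every $\alpha<1/2$ and $\pi<2\alpha$, there are a centered elliptical $\phi(Z)$ and scores of this form with $\liminf_n\mathbb P(Z_{n+1}\notin\mathcal C_n)\ge\pi$.*

Part (a) applies to the least-squares experiment of Cheng et al. (2026). It would still apply with any other method of fitting the coefficients. Part (b) shows a benefit of signed residuals: on general elliptical data, taking absolute values can bring back the whole factor of two.

### 3.2 Nonlinear predictors under unimodal noise

**Proposition 3 (Black-box regression).** *Let $Y=\mu(X)+\varepsilon$, where $\varepsilon$ given $X$ has a density that is nonincreasing on $[0,\infty)$. Let $s_i(z)=y-f_i(x)$. Suppose that, for some $B>0$, almost surely $\sup_x|f_i(x)-\mu(x)|\le B$ for all $i$. Then (9) holds with $\psi(a)=a$ for $0<a\le\mathbb P(\varepsilon\ge4B)$.*

Here the feature distribution and the model class are arbitrary, and the noise may be heteroskedastic. The predictors must be reasonably accurate, but they need not converge. For Gaussian noise and $a=0.025$, they may move arbitrarily within $0.48$ standard deviations of $\mu$ forever. Lower prediction bounds follow by changing signs.

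## 4 Discussion

For linear scores, the factor of two in rolling-CP reflects the data distribution as well as the training algorithm. Asymptotically, the worst-case excess miscoverage is zero on elliptical data, of order $\alpha^2$ on log-concave data, and $\alpha$ without a shape restriction. Theorem 2 applies equally to any averaging of one-sided tests whose statistics are jointly elliptical or log-concave under the null.

These improvements are not distribution-free, and Proposition 1 shows that they cannot be. The log-concave constant is not optimized. At one-sided levels of $0.026$ or more, our stated bound does not improve on $2\alpha$. It would be interesting to find the exact extremal function, and to decide whether central symmetry removes the excess altogether.

Our results also leave open multiclass cross-entropy scores, absolute residuals on general log-concave data, and the jackknife+. For the last of these, the comparisons lack the martingale structure behind Lemma 2.

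## A Proofs for Section 2

### A.1 Proof of Theorem 3

Let $R_n$ be the conditional probability, given $Z_{<n+1}$, of the event in Lemma 2 with $\Lambda=\Lambda_n$. By (9), the conditional miscoverage is at most $\psi(a)+R_n$, with $a$ as in that lemma. Markov's inequality gives
$$\mathbb P\big(R_n>1/(n+1)\big)\le\delta/(n+1)^2.$$
A union bound over $n\ge1$ finishes the proof. ∎

### A.2 Proof of Proposition 1

As in the tightness example of Cheng et al. (2026), we use deterministic periodic scores. For each $z$, the law of large numbers gives $\widehat p_n(z)\to\bar p(z)$ almost surely, where $\bar p$ is the average of $u_i$ over one period. Fatou's lemma yields
$$\liminf_n\mathbb P(Z_{n+1}\notin\mathcal C_n)\ge\mathbb P(\bar p(Z)<\alpha). \tag{10}$$
In both parts, $X$ is uniform on $[-1,1]$ and independent of $Y$.

(a) Let $Y$ be standard exponential, $\epsilon=\alpha/2$ and $s_i(z)=(-1)^i\epsilon x-y$. Put $c=\sinh(\epsilon)/\epsilon$, so that $c\ge1+\alpha^2/24$. For $s\ge\epsilon$ we have $\mathbb P(Y\pm\epsilon X>s)=ce^{-s}$. Hence, for $y\ge\alpha$,
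$$1-\bar p(x,y)=ce^{-y}\cosh(\epsilon x)\ge ce^{-y}.$$
Let $y_0=\log(c/(1-\alpha))$, which exceeds $\alpha$. Since $\bar p$ is nondecreasing in $y$, we have $\bar p<\alpha$ whenever $y<y_0$. Finally,
$$\mathbb P(Y<y_0)=\alpha+(1-\alpha)(1-1/c)\ge\alpha+\alpha^2/50.$$

(b) Let $Y\sim\mathrm{Bernoulli}(\pi)$ and $s_i(z)=y+(-1)^ix/4$. When $y=1$, the two population p-values are $\pi(1\pm x)/2$. Thus $\bar p=\pi/2<\alpha$ on an event of probability $\pi$. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 2

(a) Condition on the training data. Let $N_i$ be $\langle\theta_i,\phi(Z_{n+1})\rangle$ divided by its standard deviation, and let $Q=\frac1n\sum_iN_i^2$. The function $h(v)=\mathbb P(\chi_1^2\ge v)$ is decreasing and convex. So
$$\bar p_n(Z_{n+1})\ge\frac1n\sum_ih(N_i^2)\ge h(Q).$$
Székely and Bakirov (2003) prove that any positive semidefinite quadratic form $Q$ in centered Gaussian variables with $\mathbb EQ=1$ satisfies $\mathbb P(Q\ge v)\le h(v)$ whenever $h(v)\le0.215$. Take $v=h^{-1}(a)$.

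(b) Choose $\pi'\in(\pi,2\alpha)$ with $\pi'>0$. Let $\phi(Z)=RN$, where $N\sim\mathcal N(0,I_d)$ and, independently, $R=M$ with probability $\pi'$ and $R=1$ otherwise. Let the scores cycle through the absolute coordinates.

Given $R=M$, the quantity $\bar p(Z)$ is an average of $d$ i.i.d. bounded variables with mean
$$\pi'/2+(1-\pi')\,\mathbb P(|N_2|\ge M|N_1|).$$
For large $M$ this mean is below $\alpha$. For large $d$ we then have $\mathbb P(\bar p(Z)<\alpha)\ge\pi$, and (10) applies. ∎

### B.2 Proof of Proposition 3

Condition on the training data. Write $\Delta_i=\mu-f_i$, $S_i=\varepsilon+\Delta_i(X)$ and $G_i(s)=\mathbb P(S_i\ge s)$. The conditional survival function of $\varepsilon$ is convex on $[0,\infty)$, so $G_i$ is convex on $[B,\infty)$.

Since $G_i(3B)\ge a$, there is $q_i\ge3B$ with $G_i(q_i)=a$. Since $G_i$ tends to zero, there is also $c_i>0$ with
$$G_i(s)\ge a-c_i(s-q_i)\qquad(s\ge B). \tag{11}$$
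In particular, $G_i(s)>a$ for all $s<q_i$.

Suppose $\frac1n\sum_iG_i(S_i)\le a$. Then $S_j\ge q_j\ge3B$ for some $j$, and hence $S_i\ge B$ for every $i$. Summing (11) gives
$$\varepsilon\ge\sum_i\omega_i\big(q_i-\Delta_i(X)\big),\qquad \omega_i=\frac{c_i}{\sum_jc_j}.$$
The weights do not depend on the test point, and each $q_i-\Delta_i(X)$ is nonnegative. By convexity of the conditional survival function, this event has probability at most $\sum_i\omega_iG_i(q_i)=a$. ∎

## C Additional result: cross-conformal prediction

Split the data into $K$ folds $I_1,\ldots,I_K$ of size $m$, and train $s_j$ without fold $j$. The cross-conformal set (Vovk, 2015) keeps $z$ when
$$1+\sum_{j=1}^K\sum_{i\in I_j}\mathbf 1\{s_j(Z_i)\ge s_j(z)\}>\alpha(n+1).$$

**Corollary 1.** *Suppose the data are i.i.d., the scores have the form in Assumption 1, and $\phi(Z)$ is elliptical or log-concave. With probability at least $1-\delta$, the training-conditional miscoverage of this set is at most $\psi(\alpha+\epsilon)$, where $\epsilon=\sqrt{\log(2K/\delta)/(2m)}$.*

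**Proof.** Apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) within each fold, conditionally on the other folds. With probability at least $1-\delta$, all $K$ empirical survival functions are uniformly within $\epsilon$ of their population versions. On this event, every excluded $z$ has $\frac1K\sum_ju_j(z)\le\alpha+\epsilon$. Now apply Theorem 2 conditionally on the data. ∎

## D Proofs of lemmas

### D.1 A planar inequality

**Lemma 3.** *Let $\mathcal K\subset\mathbb R^2$ be a convex body of area one with the origin in its interior. Suppose it meets the horizontal axis in $[-\rho_-,\rho_+]$ and has area $b$ below that axis. Then the area $\ell$ of $\mathcal K\cap\{x\le0\}$ satisfies*
$$\ell\ge b(1-b)\min\Big\{1,\frac{4\rho_-^2}{(\rho_-+\rho_+)^2}\Big\}.$$

**Proof.** Put $\rho=\rho_-+\rho_+$, and let $\mathcal K$ meet the vertical axis in $[-v_-,v_+]$. Choose a supporting half-plane $\{x\le\rho_++cy\}$ of $\mathcal K$ at $(\rho_+,0)$. Let $\mathcal T$ be its intersection with the cone that has apex $(-\rho_-,0)$ and edges through $(0,v_+)$ and $(0,-v_-)$.

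By convexity, $\mathcal K\cap\{x\ge0\}\subset\mathcal T$. Also $\mathcal T\cap\{x\le0\}$ is a triangle contained in $\mathcal K$, with area $\ell_0=\rho_-(v_++v_-)/2$.

Let $T_+$ and $T_-$ be the areas of $\mathcal T$ above and below the horizontal axis. One of them may be infinite. Intersecting the boundary lines gives
$$\frac1{T_\pm}=\frac2{\rho^2}\Big(\frac{\rho_-}{v_\pm}\mp c\Big)_+.$$
Consequently
$$\frac1{T_+}+\frac1{T_-}\ge\frac{2\rho_-}{\rho^2}\Big(\frac1{v_+}+\frac1{v_-}\Big)\ge\frac{4\rho_-^2}{\rho^2\ell_0}.$$

The set $\mathcal K\setminus\mathcal T$ has area $\ell-\ell_0$. The function $h(x,y)=(1/x+1/y)^{-1}$ is nondecreasing and 1-Lipschitz in each argument. Hence
$$b(1-b)=h(1-b,b)\le h(T_+,T_-)+\ell-\ell_0
\le\max\Big\{1,\frac{\rho^2}{4\rho_-^2}\Big\}\ell.\qquad∎$$

### D.2 Proof of Lemma 1

Write $\Pi=\{\langle\theta,z\rangle=q\}$. If $\theta$ is parallel to the $i$-th coordinate vector, then $U_i$ equals $b$ or $1-b$ on $\Pi$, and we take $\zeta_i\equiv1$.

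Otherwise $(S_i,\langle\theta,S\rangle-q)$ has a positive, continuous, log-concave density $g$ on $\mathbb R^2$. Let $X$ have the law of $S_i$ under $\sigma$. Its density is proportional to $g(\cdot,0)$, and its mean is $m_i$. Let $c$ be its median, and put
$$\tau=\mathbb E|X-c|=\min_x\mathbb E|X-x|.$$

Fix $x\in\mathbb R$. We use Ball's theorem in its form for densities that need not be even (Ball, 1988; Brazitikos et al., 2014, Section 2.5). It says that the set with radial function
$$\rho(v)=\Big(2\int_0^\infty r\,g\big((x,0)+rv\big)\,dr\Big)^{1/2},\qquad\|v\|=1,$$
is a convex body $\mathcal K$.

By polar coordinates, the area of $\mathcal K$ in any cone at the origin equals the $g$-mass of that cone translated to $(x,0)$. So $\mathcal K$ has area one, the horizontal axis divides it into areas $b$ and $1-b$, and its left part has area $F_i(x)$. Moreover, $\rho_-^2$ and $\rho_+^2$ are the same constant multiple of $\mathbb E(x-X)_+$ and $\mathbb E(X-x)_+$. Thus
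$$\frac{4\rho_-^2}{(\rho_-+\rho_+)^2}\ge\frac{2\rho_-^2}{\rho_-^2+\rho_+^2}=1+\frac{x-m_i}{\mathbb E|X-x|}.$$
Lemma 3 now gives, for every $x$,
$$-\log(1-F_i(x))\ge F_i(x)\ge b(1-b)\min\Big\{1,\,1+\frac{x-m_i}{\tau}\Big\}.$$

The left side is convex and the right side is concave, so an affine function lies between them. Its slope lies in $[0,b(1-b)/\tau]$, and its value at $m_i$ is at least $b(1-b)$. Lowering it if necessary, we obtain $H_i\ge b(1-b)\zeta_i$ with
$$\zeta_i(z)=1+\gamma(z_i-m_i)/\tau,\qquad\gamma\in[0,1].$$

It remains to prove the tail bound. Rescale so that $\tau=1$, and let $\beta=\mathbb E(X-c)_+\in(0,1]$. Then $m_i-c=2\beta-1$. The function $y\mapsto\mathbb E(X-c-y)_+$ is log-concave, with value $\beta$ and derivative $-1/2$ at zero. It is therefore at most $\beta e^{-y/(2\beta)}$. For $u\ge2$, taking $y=u+2\beta-2$ gives
$$\int(\zeta_i-u)_+\,d\sigma\le\mathbb E(X-m_i-u+1)_+
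\le\beta e^{-1-(u-2)/(2\beta)}\le e^{-u/2}.\qquad∎$$

### D.3 Proof of Lemma 2

Condition on $Z_{n+1}=z$, and let $I_i=\mathbf 1\{s_i(Z_i)\ge s_i(z)\}$. Given $Z_{<i}$, this variable is Bernoulli with mean $u_i(z)$. For $\gamma\ge0$,
$$\mathbb E[e^{-\gamma I_i}\mid Z_{<i}]\le\exp\{-(\gamma-\gamma^2/2)u_i(z)\}.$$
Iterating gives
$$\mathbb E\exp\Big\{(\gamma-\gamma^2/2)\,n\bar p_n(z)-\gamma\sum_iI_i\Big\}\le1.$$

If $z\notin\mathcal C_n$, then $\sum_iI_i\le\alpha n$. If also $\bar p_n(z)>a$, the choice $\gamma=(a-\alpha)/a$ makes the exponent at least $n(a-\alpha)^2/(2a)$. By the definition of $a$, this is at least $\Lambda$. Markov's inequality completes the proof. ∎
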